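# The Price of an Unknown Point of No Return in Robot Failure Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A failure predictor protects a robot only if its alarm comes while a backup policy can still work. We study the setting in which the backup averts a failure up to a hidden, environment-dependent deadline and never causes one. Suppose it is known that one of $N$ candidate predictors has false-positive rate at most $\alpha$ and is too late on at most a fraction $\gamma$ of failures. We determine the worst-case miss rate that can be learned at false-positive rate $\alpha$, up to arbitrarily small slack in both rates, from a number of rollouts independent of the horizon $T$. For $\alpha\le(1-\gamma)/2$, it is $1-(1-\gamma)^2/2$ if the backup is never tested, and $\gamma\ln(e/\gamma)$ if it can be tested once per environment. No amount of data improves the first rate. For large $T$ and $N\ge T^3$, any fixed improvement of the second requires $\Omega(T\ln N/p)$ environments, where $p$ is the failure probability. In contrast, if each environment can be replayed exactly, two runs per environment attain $\gamma+\varepsilon$ from $\tilde O(\ln N/(p\varepsilon^2))$ environments, in addition to a calibration set of successes. We also obtain the sharp trade-off for false-positive budgets up to $1/2$. The upper bounds hold in PAC-Bayes form, and the lower bounds hold against arbitrary output rules.

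## I. Introduction

How can a robot learn to stop in time when nobody knows how late is too late? Farid, Snyder, Ren and Majumdar [1] train failure predictors for a black-box policy and bound their false-positive and false-negative rates. Their method treats each recorded rollout as one labeled example. This works because the record determines whether an alarm was timely: their drone, for example, is given ten steps to brake.

In many tasks the record does not determine this. Whether a humanoid can regain its balance depends on contacts and friction that the camera does not reveal. A rollout shows when the robot fell, but not the last moment at which it could have been saved. That moment must be probed by triggering the backup. A probe returns one bit, and it erases the rest of the rollout, including what every slower predictor would have done.

One could try each of the $T$ possible stopping times, at a factor $T$ in data. One might hope to avoid this cost, since stopping earlier is always at least as safe. We determine how much of that hope is justified.

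**Statement of contributions.** We assume that the backup works up to a hidden deadline and never harms a successful rollout. We make no assumption on the dynamics or observations. The learner is told that one of $N$ predictors has false-positive rate at most $\alpha$ and miss rate at most $\gamma$. Theorems 1–3 attain the following miss rates at false-positive rate $\alpha$, up to arbitrarily small slack, with sample sizes logarithmic in $N$ and independent of $T$.

| Training experiment | Miss rate | At $\gamma=1\%$ |
|---|---|---|
| Passive rollouts only | $1-(1-\gamma)^2/2$ | $51\%$ |
| One run per environment | $\gamma\ln(e/\gamma)$ | $5.6\%$ |
| Two runs of the same environment | $\gamma$ | $1\%$ |

Theorem 4 shows that the first two rows are optimal in the worst case when $\alpha\le(1-\gamma)/2$, $T$ is large and $N\ge T^3$. The first row cannot be improved with any amount of data. The second is a sharp threshold: at fixed accuracy, $O(\ln N/p)$ environments suffice above it, and $\Theta(T\ln N/p)$ are needed between it and $\gamma$. Two runs per environment can thus be worth more than any horizon-independent number of single runs. We prove these results along the trade-off curve between the two error rates. The results are statistical, and we do not claim efficient training of neural networks.

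## II. Related Work

**Failure Prediction.** The closest work is [1], whose black-box setting, class-conditional rates and randomized predictors we adopt. Conformal methods bound missed failures [2] or false alarms [3, 4] using recorded rollouts. These guarantees concern alarms whose correctness can be read from the record. An empirical audit [5] finds that detecting failures and benefiting from an intervention can come apart. Other recent systems learn stoppability or recoverability directly [6, 7]. We ask which guarantees any learner can obtain from a given kind of experiment.

**Learning When to Stop.** If a complete trajectory reveals the payoff of every stopping time, all rules can be evaluated on the same data [8, 9]. Horizon-free guarantees are also known for selective imitation, where an expert can take over at any time [10]. Nie, Brunskill and Wager [11] study feedback like ours, in which only the chosen intervention is observed. They assume that each intervention time has probability of order at least $1/T$; see also [12]. Our deadline assumption is a form of Manski's monotone treatment response [13]. To our knowledge, the best horizon-free guarantee under this assumption was not previously known.

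**Online and PAC-Bayes Learning.** Our learning rule combines weighted majority [14], importance weighting [15] and a high-probability device related to implicit exploration [16]. The passive bound is inspired by maximal lotteries [17]. The single-run trade-off curve also appears in randomized ski rental [18, 19]. The paired estimator draws on algorithmic chaining [20] and two-point feedback [21]. The lower bound exploits the known fact that different random times can share a conditional survival process [22]. Our contribution is the three losses and the constructions showing that the first two cannot be beaten.

## III. Problem Formulation

### A. Notation

We write $[T]=\{1,\dots,T\}$, $x_+=\max\{x,0\}$ and $\langle w,\ell\rangle=\mathbb E_{f\sim w}\ell(f)$. The Kullback–Leibler divergence is denoted $\mathrm{KL}$. All maps are assumed measurable.

### B. Problem Setting

**Environment and Backup Policy.** An environment is drawn from an unknown distribution and includes all noise in the rollout. It determines the observations $o_1,\dots,o_T$ under the task policy, padded with blanks if the rollout ends early. It also determines a label $y\in\{0,1\}$, with $y=1$ for failure. Let $p=\mathbb P(y=1)\in(0,1)$.

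A failing environment has a hidden *deadline* $D\in\{0,\dots,T\}$. If the backup is triggered at time $\sigma\in[T]\cup\{\infty\}$, the robot crashes exactly when $y=1$ and $\sigma>D$. Here $\sigma=\infty$ means no intervention, and $D=0$ means that the failure cannot be prevented. The joint law of $(o_{1:T},y,D)$ is arbitrary.

**Failure Predictor.** A predictor $f$ has an alarm time $\tau_f\in[T]\cup\{\infty\}$, where the event $\{\tau_f\le t\}$ is determined by $o_{1:t}$. Its error rates are
$$\mathrm{FPR}(f)=\mathbb P(\tau_f<\infty\mid y=0),\qquad \mathrm{FNR}(f)=\mathbb P(\tau_f>D\mid y=1).$$
The deployed system therefore crashes with probability $p\cdot\mathrm{FNR}(f)$. A *monitor* is any randomized predictor, and its rates are averaged over its randomness.

**Training Experiments.** A *run* with alarm time $\sigma$ reveals $o_{1:\min(\sigma,T)}$ and whether the robot crashed. The learner handles $n$ independent environments one after another, and may adapt to earlier results. There are three protocols.

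- *Passive:* each environment is run once, with $\sigma=\infty$.
- *Single-run:* each environment is run once, with any monitor.
- *Paired:* each environment is run twice, with any two monitors and the same $(o_{1:T},y,D)$.

In every protocol, the learner also has $m\ge8$ independent successful passive rollouts.

**Goal.** Fix a prior $\mu$ on predictors and numbers $\kappa\ge0$ and $\alpha,\gamma\in(0,1)$, all known to the learner. We assume throughout that some distribution $Q^*$ satisfies
$$\mathrm{KL}(Q^*\|\mu)\le\kappa,\qquad \mathrm{FPR}(Q^*)\le\alpha,\qquad \mathrm{FNR}(Q^*)\le\gamma. \tag{1}$$
For a class of $N$ predictors, take $\mu$ uniform and $\kappa=\ln N$. Given $A\ge1$, we seek a monitor with false-positive rate about $A\alpha$ and the smallest possible FNR.

The answers are expressed through the functions
$$F_0(\theta)=\min\{1,\gamma+\theta\},\qquad F_1(\theta)=\min\Big\{1,\frac{\gamma}{1-\theta}\Big\},\qquad \Phi_k=A\int_0^{1/A}F_k(\theta)\,d\theta,$$
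with $F_1(1)=1$. Put $u=\min\{1/A,\,1-\gamma\}$ and $\Lambda=A\ln\frac1{1-u}$. Then
$$\Phi_0=Au\gamma+\tfrac12Au^2+1-Au,\qquad \Phi_1=\Lambda\gamma+1-Au. \tag{2}$$
At $A=1$ these are the first two entries of the table. For $A\ge1/(1-\gamma)$ they are
$$\Phi_0=\gamma+\frac1{2A},\qquad \Phi_1=\gamma A\ln\frac A{A-1}.$$
Treating $A\ge2$ and $A<2$ separately shows that $\Lambda\le2\ln(2/\gamma)$.

## IV. Failure Prevention with Guaranteed Error Bounds

All three protocols use one learning rule, each with its own loss. Fix $\varepsilon,\delta\in(0,1)$ and let $\kappa'=\kappa+\ln(3/\delta)$.

### A. Voting Monitors and a PAC-Bayes Learning Rule

Given a distribution $w$ on predictors, let $M_t=w(\tau_f\le t)$ be the weight that has alarmed by time $t$, with $M_0=0$ and $M_\infty=1$. For $\theta\in[0,1]$, define
$$\sigma_\theta=\min\{t\in[T]:M_t>\theta\},\qquad r(f)=M_{\tau_f},\qquad U=M_D,$$
where $\min\emptyset=\infty$. The rule $\sigma_\theta$ uses only past observations. We call $r(f)$ the *rank* of $f$. On a failing rollout, $U$ is the weight that alarms in time.

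**Lemma 1 (Votes).**

(a) *On a failing rollout, $\sigma_\theta>D$ if and only if $U\le\theta$. Also, $\tau_f\le D$ implies $r(f)\le U$.*

(b) *For $\theta<1$, we have $r(f)>\theta$ if and only if $\tau_f\ge\sigma_\theta$. For all $\theta$, $w(r\le\theta)\le\theta$.*

(c) *If $\theta$ is uniform on $[0,1/A]$, then $\mathrm{FPR}(\sigma_\theta)\le A\,\mathrm{FPR}(w)$. If $A=1$, then on each rollout $\sigma_\theta$ has the law of $\tau_f$ with $f\sim w$.*

*Proof.* Part (a) and the equivalence in (b) hold because $M_t$ is nondecreasing. For $\theta<1$, the weight $w(\tau_f<\sigma_\theta)$ equals $M_{\sigma_\theta-1}$, or $M_T$ if $\sigma_\theta=\infty$. In both cases it is at most $\theta$. Part (c) follows from $\mathbb P_\theta(\sigma_\theta\le t)=\min\{1,AM_t\}$. ∎

Let $\widehat{\mathrm{FPR}}$ be the empirical rate on the $m$ successes. The PAC-Bayes theorem [23, 24], with Pinsker's inequality, states the following. With probability at least $1-\delta/3$, every $w$ with $\mathrm{KL}(w\|\mu)\le\kappa$ satisfies
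$$|\mathrm{FPR}(w)-\widehat{\mathrm{FPR}}(w)|\le\varepsilon_0:=\sqrt{\frac{\kappa+\ln(6\sqrt m/\delta)}{2m}}.$$
We work on this event. Then the set
$$\mathcal W=\{w:\ \mathrm{KL}(w\|\mu)\le\kappa,\ \ \widehat{\mathrm{FPR}}(w)\le\alpha+\varepsilon_0\}$$
contains $Q^*$, and all its members have FPR at most $\alpha+2\varepsilon_0$.

The set $\mathcal W$ is convex and closed in total variation. Suppose some member has finite divergence from $\nu$. By Csiszár's theorem [25], the minimizer $\Pi(\nu)$ of $\mathrm{KL}(\cdot\|\nu)$ over $\mathcal W$ exists, and
$$\mathrm{KL}(Q\|\Pi(\nu))\le\mathrm{KL}(Q\|\nu)\quad\text{for all }Q\in\mathcal W. \tag{3}$$

The learning rule starts from $w_1=\Pi(\mu)$. In environment $i$ it forms votes with $w_i$, computes a loss function $\ell_i$, and updates
$$w_{i+1}=\Pi(\tilde w_i),\qquad d\tilde w_i\propto\frac{dw_i}{1+\eta\ell_i}.$$
In each deployment, the **output monitor** draws $i$ uniformly from $[n]$ and $\theta$ uniformly from $[0,1/A]$. It then uses $\sigma_\theta$ with weights $w_i$. By Lemma 1(c), it satisfies
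$$\mathrm{FPR}\le A(\alpha+2\varepsilon_0). \tag{4}$$
For $A=1$ it is equivalent to sampling one predictor from the posterior $\frac1n\sum_iw_i$.

Let $\mathbb E_i$ denote expectation given everything before environment $i$, and let $L_i(f)=\mathbb E_i\ell_i(f)$.

**Lemma 2 (Learning Rule).** *Let $v>0$ and $\eta=\varepsilon/(4v)$. Suppose that the losses are bounded, $\eta\ell_i\ge-1/2$, and $\mathbb E_i\langle w_i,\ell_i^2\rangle\le pv$. If $n\ge16v\kappa'/(p\varepsilon^2)$, then with probability at least $1-2\delta/3$,*
$$\frac1n\sum_{i=1}^n\langle w_i-Q,L_i\rangle\le p\varepsilon\quad\text{for all }Q\in\mathcal W.$$

The proof is in Appendix A. For the next two theorems, let
$$X_i=\mathbb P(\theta\le u,\ \sigma_\theta>D\mid y=1),$$
computed for fixed weights $w_i$, a fresh environment and $\theta$ uniform on $[0,1/A]$. Since $\mathbb P(\theta>u)=1-Au$, the output monitor satisfies
$$\mathrm{FNR}\le\frac1n\sum_iX_i+1-Au. \tag{5}$$

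### B. Bound from Passive Rollouts

Without testing the backup, we can still favor predictors that alarm before their competitors.

**Theorem 1 (Passive Bound).** *Assume (1), and let $n\ge16\kappa'/(p\varepsilon^2)$. There is a passive learner whose output, with probability at least $1-\delta$, satisfies (4) and $\mathrm{FNR}\le\Phi_0+\varepsilon$.*

*Proof.* Use the loss $\ell(f)=yA\min\{r(f),u\}$. It lies in $[0,y]$, so Lemma 2 applies with $v=1$. By Lemma 1(b),
$$\langle w,\ell\rangle=yA\int_0^uw(r>\theta)\,d\theta\ge yA(u-u^2/2).$$
By Lemma 1(a), on a failing rollout,
$$\min\{r(f),u\}\le\min\{U,u\}+u\,\mathbf 1[\tau_f>D].$$
The same lemma gives $X_i=Au-A\,\mathbb E_i[\min\{U,u\}\mid y=1]$. Hence $L_i(f)\le p\,(Au-X_i+Au\,\mathrm{FNR}(f))$, and
$$\langle w_i-Q^*,L_i\rangle\ge p\,(X_i-Au^2/2-Au\gamma).$$
Now apply Lemma 2, (5) and (2). ∎

**Remark.** Neither this learner nor the high-probability event involves $D$. One trained monitor therefore meets the bound simultaneously for every backup policy whose deadline satisfies (1), possibly with a different $Q^*$ for each.

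### C. Bound from Single Runs

A crash shows that every predictor that had not alarmed before the intervention was too late. We penalize exactly these predictors.

**Theorem 2 (Single-Run Bound).** *Assume (1). There are single-run learners with the following guarantees, each holding with probability at least $1-\delta$.*

(a) *If $n\ge16\Lambda\kappa'/(p\varepsilon^2)$, the output satisfies (4) and $\mathrm{FNR}\le\Phi_1+\varepsilon$.*

(b) *If $n\ge16(T+1)\kappa'/(p\varepsilon^2)$, the output has $\mathrm{FPR}\le\alpha+2\varepsilon_0$ and $\mathrm{FNR}\le\gamma+\varepsilon$.*

*Proof.* (a) Draw $\theta$ uniformly from $[0,1/A]$ and run with $\sigma_\theta$. Let $c$ be the crash indicator and $W=w(\tau_f\ge\sigma_\theta)$. Set $\ell=0$ if $\theta>u$, and otherwise set
$$\ell(f)=\frac{c\,\mathbf 1[\tau_f\ge\sigma_\theta]}{W}.$$
The run determines this function. Lemma 1(b) gives $W\ge1-\theta$, so $0\le\ell\le1/\gamma$. Moreover,
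$$\langle w,\ell\rangle=c\,\mathbf 1[\theta\le u],\qquad \langle w,\ell^2\rangle\le\frac{y\,\mathbf 1[\theta\le u]}{1-\theta}.$$
Thus $\langle w_i,L_i\rangle=pX_i$, and we may take $v=A\int_0^u\frac{d\theta}{1-\theta}=\Lambda$.

If $c=1$ and $\tau_f\ge\sigma_\theta$, then $y=1$ and $\tau_f>D$. Integrating over $\theta$ gives $L_i(f)\le p\Lambda\,\mathrm{FNR}(f)$. Lemma 2 now yields $\frac1n\sum_iX_i\le\Lambda\gamma+\varepsilon$, and (5) and (2) complete the proof.

(b) Take $A=1$. Draw $\sigma$ uniformly from $[T]\cup\{\infty\}$ and use $\ell(f)=(T+1)\,c\,\mathbf 1[\tau_f=\sigma]$. Then $L_i(f)=p\,\mathrm{FNR}(f)$, and Lemma 2 applies with $v=T+1$. ∎

**Remark.** Part (a) needs only that delay does not help on average. Let $c_t$ indicate a crash when the backup is triggered at time $t$, with $c_\infty=y$. Suppose that $\mathbb E[c_t\mid o_{1:\min(t,T)}]$ is a submartingale over $t=1,\dots,T,\infty$, and define $\mathrm{FNR}(f)=\mathbb E c_{\tau_f}/p$. Optional sampling gives $\mathbb E c_\sigma\le p$ and $\mathbb E[c_\sigma\mathbf 1[\tau_f\ge\sigma]]\le\mathbb E c_{\tau_f}$. These two inequalities replace every use of the deadline in (5) and in the proof of (a).

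### D. Motivating a Second Run

Why should single runs fall short of $\gamma$? Consider a light that flashes at a uniform time $\xi\in[T]$. Fix $g\in[T-1]$ and set
$$q_t=\min\{1,\ g/(T-t)\},\qquad q_T=1.$$
Let $D_0\in\{0,\dots,T\}$ be independent of $\xi$, with $\mathbb P(D_0<t)=q_t$. Define
$$D(\xi)=\begin{cases}0,&\xi>T-g,\\ \max\{\xi,D_0\},&\xi\le T-g.\end{cases} \tag{6}$$
Stopping at the flash is too late with probability only $g/T$. Yet the light looks irrelevant to anyone who stops at another time.

**Lemma 3 (Hidden Warning).** *Given the history of the light through time $t$, the probability that $D(\xi)<t$ is $q_t$. The only exception is $\xi=t\le T-g$, where it is $0$.*

*Proof.* If $t>T-g$, then $q_t=1$, and both cases of (6) give $D(\xi)<t$. Now let $t\le T-g$.

- If the light flashed before $t$, then $D(\xi)<t$ exactly when $D_0<t$. This has probability $q_t$.
- If it has not flashed by time $t$, then $D(\xi)<t$ exactly when $\xi>T-g$. This has conditional probability $g/(T-t)=q_t$.
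- If $\xi=t$, then $D(\xi)\ge t$. ∎

When this light is hidden among many irrelevant ones, single runs must search for it almost blindly. Two runs can instead trap the deadline in an interval and also show which lights flash inside it.

### E. Bound from Paired Runs

**Theorem 3 (Paired Bound).** *Assume (1). Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and*
$$n\ge\frac{64(J+1)^2\kappa'}{p\varepsilon^2}.$$
*There is a paired learner whose output, with probability at least $1-\delta$, is a posterior in $\mathcal W$ with $\mathrm{FPR}\le\alpha+2\varepsilon_0$ and $\mathrm{FNR}\le\gamma+2\varepsilon$.*

The proof is in Appendix B. It places the two stops in a random dyadic interval of vote levels. A short interval needs a large importance weight, but it affects only a small weight of predictors. These effects cancel in the second moment.

**Remark.** Up to logarithmic factors, this is the sample size that a PAC-Bayes bound would require if every deadline were revealed. Repeated trials have a precedent in [1], where a stopped hardware trial is rerun to obtain its label. Our protocol may intervene in both runs, and it requires exact replay.

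### F. Algorithmic Implementation

For $N$ predictors with a uniform prior and $\kappa=\ln N$, the KL constraint holds automatically. Projection onto $\mathcal W$ then amounts to an exponential tilt by $\widehat{\mathrm{FPR}}$, or a limit of such tilts, found by a one-dimensional search. Each environment takes $O(NT)$ predictor evaluations. The step size does not depend on $p$. For general priors, the theorems assume exact integration and projection.

## V. Lower Bounds

Call a monitor *$k$-good* if
$$\mathrm{FPR}\le(1+\varepsilon)A\alpha\qquad\text{and}\qquad\mathrm{FNR}\le\Phi_k-4\varepsilon.$$

**Theorem 4 (Optimality of the Passive and Single-Run Bounds).** *Let $A\ge1$ and $\gamma,p,\varepsilon\in(0,1)$, and suppose*
$$0<\alpha\le\tfrac12\min\{1/A,\,1-\gamma\},\qquad T\ge\max\Big\{(2/\varepsilon)^4,\ \frac1{\gamma\varepsilon}\Big\},\qquad N\ge T^3.$$
*For each $k\in\{0,1\}$, there are predictors $f_1,\dots,f_N$ and distributions $\mathcal D_1,\dots,\mathcal D_N$, each with failure probability $p$, such that $f_j$ has $\mathrm{FPR}\le\alpha$ and $\mathrm{FNR}\le\gamma$ under $\mathcal D_j$, and the following holds.*

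(a) *For $k=0$ and every passive learner, with any sample size, there is a $\mathcal D_j$ under which the output is $0$-good with probability at most $1/4$.*

(b) *For $k=1$ and every single-run learner with*
$$n\le\frac{\varepsilon}{54\ln(2/\varepsilon)}\cdot\frac{T\ln N}{p},$$
*there is a $\mathcal D_j$ under which the output is $1$-good with probability at most $1/4$.*

*In both parts, the learner may know the family and the exact law of $(o_{1:T},y)$, and may output any monitor.*

The proof is in Appendix C. Each $f_j$ watches a single pixel, and part (b) hides the light of Lemma 3 among them.

**Remark.** Once $\varepsilon_0\le\varepsilon\alpha/2$, the guarantee (4) lies within the false-positive budget of Theorem 4. In its parameter range, $\Phi_0$ and $\Phi_1$ are therefore the exact worst-case limits of horizon-free learning. Theorem 2(b) shows that the order $T\ln N/p$ is also tight for fixed $\varepsilon$.

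**Remark.** Suppose $\gamma\le1/e$ and $\alpha\le1/4$. With single runs, doubling the false-positive budget gives miss rate $(2\ln2)\gamma$. Taking $A=e/(e-1)$ inflates both rates by this same factor, and no smaller common factor is attainable without dependence on $T$.

## VI. Conclusion

When the point of no return is hidden, the training experiment determines what can be guaranteed. At the benchmark's false-positive rate, a learner using passive data can be forced to miss half of all failures, even when a nearly perfect predictor exists. One test of the backup per environment lowers the horizon-free limit to $\gamma\ln(e/\gamma)$. A second run of the same environment closes the gap.

**Future work.** Hardware can reproduce an environment only approximately, and it is open how much replay error Theorem 3 can tolerate. It is also open whether the learning rule has an efficient counterpart for neural posteriors. Finally, a backup that returns control to the task policy would allow several interventions per rollout, which our model does not cover.

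## Appendix A: Learning Rule Proof

*Proof of Lemma 2.* Let $Z_i=\langle w_i,(1+\eta\ell_i)^{-1}\rangle$. For $Q\in\mathcal W$, inequality (3) gives $\mathrm{KL}(Q\|w_1)\le\kappa$ and
$$\mathrm{KL}(Q\|w_{i+1})\le\mathrm{KL}(Q\|w_i)+\langle Q,\ln(1+\eta\ell_i)\rangle+\ln Z_i.$$
Summing over $i$,
$$0\le\kappa+\sum_i\langle Q,\ln(1+\eta\ell_i)\rangle+\sum_i\ln Z_i. \tag{7}$$

For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Hence
$$\mathbb E_iZ_i\le\exp(-\eta\langle w_i,L_i\rangle+2\eta^2pv).$$
Apply Markov's inequality to the resulting product supermartingale. With probability at least $1-\delta/3$,
$$\sum_i\ln Z_i\le-\eta\sum_i\langle w_i,L_i\rangle+2n\eta^2pv+\ln(3/\delta). \tag{8}$$

Next let $G(f)=\sum_i[\ln(1+\eta\ell_i(f))-\eta L_i(f)]$. Since $1+x\le e^x$, we have $\mathbb Ee^{G(f)}\le1$ for every $f$. Thus $\langle\mu,e^G\rangle\le3/\delta$ with probability at least $1-\delta/3$. On that event, the Donsker–Varadhan inequality gives, for all $Q\in\mathcal W$,
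$$\langle Q,G\rangle\le\mathrm{KL}(Q\|\mu)+\ln\langle\mu,e^G\rangle\le\kappa'. \tag{9}$$
Combining (7)–(9),
$$\frac1n\sum_i\langle w_i-Q,L_i\rangle\le2\eta pv+\frac{2\kappa'}{\eta n}\le p\varepsilon.\qquad∎$$

## Appendix B: Paired Bound Proof

*Proof of Theorem 3.* Take $A=1$. Let $C(\theta)$ be the crash indicator of the run with $\sigma_\theta$. By Lemma 1(a), it equals $\mathbf 1[U\le\theta]$ if $y=1$, and it is $0$ otherwise.

**The loss.** Draw a level $l$ uniformly from $\{0,\dots,J\}$. If $l=0$, run with $\sigma_0$ and set
$$\ell(f)=(J+1)\,C(0)\,\mathbf 1[r(f)>0].$$
If $l\ge1$, choose uniformly one of the $2^{l-1}$ dyadic intervals $(a,b]\subseteq(0,1]$ of length $2^{1-l}$. Let $h$ be its midpoint, and choose $s\in\{a,h\}$ uniformly. Run with $\sigma_s$ and with $\sigma_b$, and set
$$\ell(f)=\pm(J+1)2^l\,[C(b)-C(s)]\;\mathbf 1[\sigma_a<\sigma_h]\;\mathbf 1[h<r(f)\le b].$$
The sign is $+$ if $s=a$ and $-$ if $s=h$.

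By Lemma 1(b), the observations up to the later stop determine all the indicators. In particular, when $b=1$ the whole rollout is observed. So $\ell$ can be computed from the two runs.

**The mean.** Fix the environment, and let $\bar\ell$ be the average of $\ell$ over the learner's choices. If $r(f)=0$, then $\bar\ell(f)=0$. Otherwise let $\theta_l$ be the largest multiple of $2^{-l}$ strictly below $r(f)$, so that $\theta_0=0$.

Each triple $(l,(a,b],s)$ has probability $1/((J+1)2^l)$. Also, $C(a)=C(h)$ whenever $\sigma_a=\sigma_h$. An interval therefore contributes
$$[C(h)-C(a)]\,\mathbf 1[h<r(f)\le b]$$
to $\bar\ell(f)$. Summing over intervals, level $l\ge1$ contributes $C(\theta_l)-C(\theta_{l-1})$. The levels telescope, so $\bar\ell(f)=C(\theta_J)$.

If $\bar\ell(f)=1$, then $y=1$ and $U\le\theta_J<r(f)$. Lemma 1(a) then gives $\tau_f>D$. Hence
$$L_i(f)\le p\,\mathrm{FNR}(f). \tag{10}$$
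Conversely, $\bar\ell(f)=1$ whenever $y=1$ and $r(f)>U+2^{-J}$. By Lemma 1(b), these predictors have weight at least $1-U-2^{-J}$. Since $1-U=w(\tau_f>D)$ and $2^{-J}\le\varepsilon$,
$$\langle w_i,L_i\rangle\ge p\,(\mathrm{FNR}(w_i)-\varepsilon). \tag{11}$$

**The second moment.** If $\sigma_a<\sigma_h$, then $a<M_{\sigma_a}\le h$, and so $w(r\le h)>a$. Together with $w(r\le b)\le b$, this gives
$$w(h<r\le b)\le b-a=2^{1-l}.$$
Further, $C(b)\ne C(s)$ requires $y=1$ and $U\in(a,b]$. This holds for at most one interval at each level. Level $l\ge1$ therefore contributes at most
$$2\cdot(J+1)2^l\cdot2^{1-l}\,y=4(J+1)y$$
to the mean of $\langle w,\ell^2\rangle$. Level $0$ contributes at most $(J+1)y$. We may thus take $v=4(J+1)^2$.

Finally, $|\ell|\le(J+1)2^J\le2(J+1)/\varepsilon$, so $\eta|\ell|\le1/8$. Lemma 2, (10) and (11) give $\frac1n\sum_i\mathrm{FNR}(w_i)\le\gamma+2\varepsilon$. The average posterior lies in $\mathcal W$ by convexity. ∎

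## Appendix C: Lower Bound Proofs

### A. The Common Construction

Write $F=F_k$, $\Phi=\Phi_k$ and $\bar F=F(1/A)$. Define
$$\lambda=\frac1\alpha\int_0^1(\bar F-F(\theta))_+\,d\theta=\frac{\bar F-\Phi}{A\alpha},\qquad R_t=\frac{(\bar F-F(t/T))_+}{\lambda}.$$
On $[0,u]$, the function $\bar F-F$ is concave and decreases from $\bar F-\gamma>0$ to $0$. Its integral is thus at least $(\bar F-\gamma)u/2$. Since $\alpha\le u/2$, we get $\lambda\ge\bar F-\gamma$. It follows that $1\ge R_1\ge\dots\ge R_T\ge0$. Comparing the right Riemann sum with the integral gives $\frac1T\sum_tR_t\le\alpha$.

Draw $y\sim\mathrm{Bernoulli}(p)$ and, independently, i.i.d. uniform times $\xi_1,\dots,\xi_N\in[T]$. If $y=1$, set $\zeta=T$. If $y=0$, draw $\zeta\in\{0,\dots,T\}$ independently, with $\mathbb P(\zeta\ge t)=R_t$. The observation is
$$o_t=(\mathbf 1[\xi_j=t])_{j\in[N]}\quad\text{for }t\le\zeta,$$
and is a distinct all-clear symbol for $t>\zeta$.

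Predictor $f_j$ alarms when pixel $j$ lights up. Thus $\mathrm{FPR}(f_j)=\frac1T\sum_tR_t\le\alpha$. The distributions $\mathcal D_j$ will differ only in their deadlines. Let $g=\lfloor\gamma T\rfloor$, which lies in $[T-1]$.

For any monitor, let $\sigma$ be its alarm time on the stream with $\zeta=T$. On a successful rollout it alarms whenever $\sigma\le\zeta$. Therefore $\mathrm{FPR}\ge\mathbb ER_\sigma$, where $R_\infty=0$. With the convention $F(\infty)=1$, we always have $F(\sigma/T)+\lambda R_\sigma\ge\bar F$. Consequently,
$$\mathrm{FPR}\le(1+\varepsilon)A\alpha\quad\Longrightarrow\quad\mathbb EF(\sigma/T)\ge\bar F-(1+\varepsilon)(\bar F-\Phi)\ge\Phi-\varepsilon. \tag{12}$$

Given a monitor, let $\mathcal J$ be the set of indices $j$ such that it is $k$-good under $\mathcal D_j$.

### B. Proof of Theorem 4(a)

Under $\mathcal D_j$, let $D=\xi_j$ if $\xi_j\le T-g$, and let $D=0$ otherwise. Then $\mathrm{FNR}(f_j)=g/T\le\gamma$. A monitor is in time exactly when $\sigma\le\xi_j\le T-g$.

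Fix a monitor with $\mathcal J\ne\emptyset$. Let $\Delta$ be the largest difference between the empirical distribution function of $(\xi_j)_{j\in\mathcal J}$ and the true one. The inequality $\mathbb P(\Delta>x)\le2e^{-2|\mathcal J|x^2}$ of [26] gives $\mathbb E\Delta\le\sqrt{\pi/(2|\mathcal J|)}$.

On every rollout, the fraction of $j\in\mathcal J$ with $\sigma\le\xi_j\le T-g$ is at most
$$\frac{(T-g-\sigma+1)_+}{T}+2\Delta\le1-F_0(\sigma/T)+\frac2T+2\Delta.$$
Average the FNR over $j\in\mathcal J$, and use (12) and $2/T\le\varepsilon$. This gives
$$\Phi_0-4\varepsilon\ge\Phi_0-2\varepsilon-\sqrt{2\pi/|\mathcal J|}.$$
Hence $|\mathcal J|\le2/\varepsilon^2$ for every monitor.

The output of a passive learner has the same law under every $\mathcal D_j$. Its probability of being $0$-good, averaged over $j$, is therefore at most $2/(\varepsilon^2N)\le1/4$. ∎

### C. Proof of Theorem 4(b)

**Deadlines.** With probability $\varepsilon$, independently of everything else, set $D=T$. Otherwise, under $\mathcal D_j$, set $D=D(\xi_j)$ as in (6). Then $\mathrm{FNR}(f_j)=(1-\varepsilon)g/T\le\gamma$. Define a reference distribution $\mathcal D_0$ in the same way, with the independent deadline $D_0$ in place of $D(\xi_j)$. Write $\mathbb P_j$ and $\mathbb P_0$ for the corresponding probabilities.

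By Lemma 3 and the independence of the pixels,
$$\mathbb P_j(D<t\mid y=1,o_{1:t})=\mathbb P_0(D<t\mid y=1,o_{1:t})=(1-\varepsilon)q_t, \tag{13}$$
except that the left side is $0$ when $\xi_j=t\le T-g$.

We will use the following bound twice. For fixed $a_1,\dots,a_N\in[0,a]$,
$$\mathbb E\max_{t\in[T]}\sum_ja_j\mathbf 1[\xi_j=t]\le\frac2T\sum_ja_j+a\ln T. \tag{14}$$
To prove it, call the inner sum $B_t$. Since $e^x-1\le2x$ on $[0,1]$, we have $\mathbb Ee^{B_t/a}\le\exp\big(2\sum_ja_j/(aT)\big)$. Now bound $\max_te^{B_t/a}$ by the sum over $t$ and apply Jensen's inequality.

**A monitor is good for few indices.** Since $g/(\gamma T)\ge1-\varepsilon$, we have $(1-\varepsilon)q_t\ge F_1(t/T)-2\varepsilon$. The decision to stop at $t$ depends only on $o_{1:t}$ and the monitor's own randomness. So (13) shows that, under $\mathcal D_j$,
$$\mathrm{FNR}\ge\mathbb EF_1(\sigma/T)-2\varepsilon-\mathbb P(\sigma=\xi_j).$$
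By (12), each $j\in\mathcal J$ must have $\mathbb P(\sigma=\xi_j)\ge\varepsilon$. Sum over $\mathcal J$ and apply (14) to get $\varepsilon|\mathcal J|\le2|\mathcal J|/T+\ln T$. Put $z=2/\varepsilon$. Since $2/T\le\varepsilon/2$,
$$|\mathcal J|\le z\ln T. \tag{15}$$

**Only hits carry information.** Reveal $y$ to the learner after each run, which can only help it. Call a run a *hit for $j$* if $y=1$ and the run is stopped at time $\xi_j$. Let $H_j(i)$ count the hits for $j$ in the first $i$ runs.

The likelihood ratio of the training record under $\mathbb P_j$ relative to $\mathbb P_0$ is a product over runs. The observations and $y$ have the same law under both. By (13), the factor for a run is $1$ unless the run is a hit for $j$. On a hit, a crash has factor at most $1$. The absence of a crash has reference probability at least $\varepsilon$, so its factor is at most $1/\varepsilon$.

Let $K=\lfloor\ln N/(2\ln z)\rfloor$. Since $N\ge T^3\ge z^{12}$,
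$$K\ge6,\qquad K\ge\frac{\ln N}{3\ln z},\qquad z^K\le\sqrt N.$$
Change measure on the record stopped at the $K$th hit for $j$, or on the full record if there are fewer hits. With $\mathcal J$ now referring to the learner's output, this gives
$$\mathbb P_j(j\in\mathcal J)\le\varepsilon^{-K}\big[\mathbb P_0(H_j(n)\ge K)+\mathbb P_0(j\in\mathcal J)\big]. \tag{16}$$

**Few indices receive many hits.** Let $S_i=\sum_jz^{\min\{H_j(i),K\}}$, so that $S_i\ge S_0=N$. Whatever monitor is used in the next run,
$$S_{i+1}-S_i\le y\max_t\sum_ja_j\mathbf 1[\xi_j=t],\qquad a_j=(z-1)z^{H_j(i)}\mathbf 1[H_j(i)<K].$$
Here $a_j\le\sqrt N$ and $\sum_ja_j\le zS_i$. Also $\sqrt N\ln T\le N/T$, because $N\ge T^3$. The new $y$ and $\xi_j$ are independent of each other and of the past, so (14) gives
$$\mathbb E_0[S_{i+1}\mid\text{past}]\le S_i+p\Big(\frac{2zS_i}T+\frac NT\Big)\le S_i\Big(1+\frac{3pz}T\Big).$$
The hypothesis on $n$ implies $n\le KT/(9pz)$. Hence $\mathbb E_0S_n\le Ne^{K/3}$, and
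$$\frac1N\sum_j\mathbb P_0(H_j(n)\ge K)\le z^{-K}e^{K/3}. \tag{17}$$

**Conclusion.** Average (16) over $j$. Using (15), (17), $\varepsilon z=2$ and $\varepsilon^{-K}\le\sqrt N$,
$$\frac1N\sum_j\mathbb P_j(j\in\mathcal J)\le2^{-K}e^{K/3}+\frac{z\ln T}{\sqrt N}.$$
The first term is at most $e^2/64<1/8$, because $K\ge6$. The second is at most $T^{-3/4}\le1/8$, because $z\le T^{1/4}$, $\ln T\le\sqrt T$ and $T\ge16$. So under some $\mathcal D_j$ the output is $1$-good with probability at most $1/4$. ∎
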